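# Horizon-Free Computation of Equilibria in Weakly Monotone Discrete-Time Finite-Horizon Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the cost of computing a mean-field equilibrium grows with the horizon $H$. The game is time-homogeneous, its reward is Lipschitz and weakly monotone, and its transition kernel is aperiodic and independent of the population. We assume no mixing, discounting or potential structure, so equilibria need be neither unique nor close to stationary. We give a deterministic algorithm that reaches per-stage exploitability $\varepsilon$ with a number of reward evaluations that does not depend on $H$. Its running time is polynomial in $\log H$ and the other parameters. For fixed accuracy and aperiodicity constants it uses $O(|S|\log(|S||A|))$ evaluations, and we prove that $\Omega(|S|/\log|S|)$ are necessary. Without aperiodicity, no polynomial horizon-free bound exists. When the kernel is lazy and unknown, the number of sampled trajectories needed grows only as $\log^2H$.

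## 1 Introduction

A mean-field game (MFG) models a large population of similar agents by one agent who responds to the distribution of all the others. The theory goes back to Lasry and Lions [19] and to Huang, Malhamé and Caines [14]. We work in the discrete-time framework of [23]. Computing a mean-field equilibrium (MFE) is PPAD-hard in general [27], and monotonicity of the reward is one of the few conditions under which efficient algorithms are known.

Aydın, Başar and Saldi [1] recently solved weakly monotone finite-horizon MFGs by an anchored iteration on the polytope of occupation flows. After $T$ iterations their residual is $O(\sqrt H\,|S||A|/\sqrt T)$, and the polytope has diameter $O(\sqrt H)$. The number of iterations needed for a given exploitability *per stage* is therefore independent of $H$. Each iteration, however, evaluates the reward at $H$ distributions and solves a quadratic program in $H|S||A|$ variables. In a time-homogeneous game the horizon occupies only $\log H$ bits of the input, so this cost is exponential in the input size.

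We show that the whole computation can be made horizon-free, up to the cost of arithmetic on $O(\log H)$-bit numbers. This does not come from convergence to a stationary equilibrium. Under our assumptions, transitions may be irreversible and may have probabilities of any order, including $1/H$, so the population can keep changing until the game ends.

The reason is a symmetry. Shifting a feasible flow in time, by up to a small fixed fraction of $H$, gives an almost feasible flow. The reward is unaffected by the shift, and monotonicity makes the set of approximate solutions, in the sense of Minty, convex. We may therefore average over shifts and search only among slowly varying flows. We describe those flows by a linear system whose size does not depend on $H$, and we turn each solution of the system into a policy.

### 1.1 Related Work

The monotone inclusion over occupation measures appears in Hu and Zhang [13] and in [1]. Entropic proximal and mirror-prox methods are analyzed in [4, 12, 15]. All these methods update the entire time-indexed flow. To our knowledge, no algorithm for weakly monotone games was known to use fewer than $H$ reward evaluations.

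Long horizons have mostly been treated through convergence to an ergodic game, which requires mixing or comparable structure [5, 11]. Yan, Aydın and Başar [26] obtain a horizon-independent contraction condition under regularization and strong discounting.

For a single agent, Jiang and Agarwal [17] asked whether long horizons make learning harder when the total reward is normalized. The works [20, 25, 28] show that the number of episodes need not grow polynomially with $H$. There the objective is linear and depends only on the time average of the flow. In an MFG the reward depends nonlinearly on the current distribution, so we must control that distribution at almost every time.

We use several existing ideas.

- Averaging a flow over time windows in order to coarsen time is due to Fleischer and Skutella [9], for deterministic network flows.
- Replacing a deadline by many memoryless phases is Erlang's method of stages, as used by Carr [6]. It corresponds to the implicit scheme of Crandall and Liggett [8].
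- The passage from regret to Minty solutions is standard [21].
- Our exploration rule follows the explore-or-stop principle of Kearns and Singh [18]. Multiplicative perturbation bounds were used for horizon-free learning in [20].

### 1.2 Contributions

1. We approximate the time-smoothed occupation polytope by a polytope whose description has size independent of $H$. Each of its points is tracked by an efficiently computable policy (Theorem 1).
2. We compute an $\varepsilon$-MFE with a number of reward evaluations independent of $H$, in time polynomial in $\log H$ (Theorem 3). This is our main result.
3. We extend the result to unknown lazy kernels, using $\mathrm{poly}\cdot\log^2H$ trajectories (Theorem 4).
4. We show that the dependence of the number of evaluations on $|S|$ is optimal up to logarithms. We also show that polynomial dependence on $1/\varepsilon$ is unavoidable and that aperiodicity cannot be dropped (Proposition 1).

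| Work | Monotonicity | Extra structure | Reward evaluations, in terms of $H$ | Time, in terms of $H$ |
|---|---|---|---|---|
| [13] | Weak | None | At least $H$ | At least $H$ |
| [1] | Weak | None | At least $H$ | At least $H$ |
| [12] | Strong | None | At least $H$ | At least $H$ |
| **This work** | **Weak** | **Time-homogeneous, aperiodic** | **Independent of $H$** | **Polylogarithmic** |

**Remark 1.** Our polynomials have high degree; the number of evaluations scales as $\varepsilon^{-10}$. The results settle the dependence on the horizon, but they do not improve on the methods above when $H$ is moderate.

## 2 Preliminaries

### 2.1 Discrete-Time Mean-Field Games

A game is a tuple $(S,A,r,P,\mu_0,H)$. Here $S$ and $A$ are finite, $r:S\times A\times\mathcal P(S)\to\mathbb R$ is the reward, $P$ is the kernel, and $\mu_0$ is the initial distribution. Put $n=|S|$, $d=|S||A|\ge2$ and $\Delta=\mathcal P(S\times A)$.

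**Assumption 1.** The kernel $P(s'\mid s,a)$ does not depend on the population. Neither $P$ nor $r$ depends on time.

For $x\in\Delta$, let $Bx(s)=\sum_ax(s,a)$ and $Px(s')=\sum_{s,a}P(s'\mid s,a)x(s,a)$. A *flow from $\nu$* is a sequence $(z_h)_{h\ge0}$ in $\Delta$ with $Bz_0=\nu$ and $Bz_{h+1}=Pz_h$. The first $H$ terms of the flows from $\mu_0$ form the occupation polytope $\mathcal K\subset\Delta^H$.

A *controlled process* is a sequence $(s_h,a_h)$, adapted to some filtration, in which $s_{h+1}$ has conditional law $P(\cdot\mid s_h,a_h)$ given the information at time $h$. Memory and private randomness are allowed. We use three standard facts.

- The laws of $(s_h,a_h)$ form a flow.
- Every flow $z$ is generated by the Markov policy $\pi_h(a\mid s)=z_h(s,a)/Bz_h(s)$, chosen arbitrarily where $Bz_h(s)=0$.
- One policy, run from $\nu$ and from $\nu'$, produces flows within $\|\nu-\nu'\|_1$ of each other at every time.

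For sequences of length $H$, define
$$\|x\|=\frac1H\sum_{h<H}\|x_h\|_1,\qquad\langle g,x\rangle=\frac1H\sum_{h<H}g_h\cdot x_h .$$
For $x,z\in\Delta^H$, let
$$F(x)_h=-r(\cdot,\cdot,Bx_h),\qquad\Phi(x,z)=\langle F(x),x-z\rangle .$$

**Definition 1.** The *exploitability* of a policy with flow $\rho\in\mathcal K$ is $\mathrm{Expl}(\rho)=\max_{z\in\mathcal K}\Phi(\rho,z)$. The policy is an *$\varepsilon$-MFE* if $\mathrm{Expl}(\rho)\le\varepsilon$.

Exploitability is the largest gain per stage from a unilateral deviation. It depends only on the flow, so a policy with memory has the same exploitability as the Markov policy of its flow.

**Assumption 2 (Weak monotonicity).** $\Phi(x,z)+\Phi(z,x)=\langle F(x)-F(z),x-z\rangle\ge0$ for all $x,z\in\mathcal K$.

**Assumption 3 (Lipschitz continuity).** $|r|\le1$ and $|r(s,a,\mu)-r(s,a,\mu')|\le\|\mu-\mu'\|_1$.

Up to rescaling $r$, Assumptions 1–3 are the setting of [1]. We add one more.

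**Assumption 4 (Aperiodicity).** There are an integer $D\ge1$ and $\kappa\in(0,1]$ with the following property. For every initial state and every Markov policy, the state laws $\lambda_0,\lambda_1,\dots$ satisfy
$$\sum_s\min\{\lambda_i(s),\lambda_{i+1}(s)\}\ge\kappa\quad\text{for some }i<D .$$

This overlap condition is familiar from the zero–two law [22]. It holds with $D=1$ if the kernel is *lazy*, meaning that $P(s\mid s,a)\ge\kappa$ for all $s,a$. Small-step discretizations of continuous-time finite-state models are lazy. For an uncontrolled chain, the condition holds for some $(D,\kappa)$ exactly when all recurrent classes are aperiodic. It puts no bound on mixing times or on the number of recurrent classes. We set
$$\Gamma=\lceil400\,nD/\kappa\rceil .$$

An algorithm receives $P,\mu_0,H,D,\kappa$ in binary. One *reward evaluation* returns the table $r(\cdot,\cdot,\mu)$ at a chosen $\mu$. The output is a description of a policy that can be run without further evaluations.

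### 2.2 Shifts and Time Averages

Let $\sigma$ be the cyclic shift, $(\sigma x)_h=x_{(h-1)\bmod H}$. Define
$$W_J=\frac1J\sum_{j=0}^{J-1}\sigma^j,\qquad W_J^*=\frac1J\sum_{j=0}^{J-1}\sigma^{-j}.$$
These maps commute and are nonexpansive. For $x\in\Delta^H$, cyclically consecutive terms of $W_Jx$ differ by at most $2/J$ in $\ell_1$, and the same holds for $W_J^*x$. By Assumptions 1 and 3, on $\Delta^H$ we have
$$\Phi(\sigma x,\sigma z)=\Phi(x,z),\qquad|\Phi(x,z)-\Phi(x',z')|\le3\|x-x'\|+\|z-z'\| .\tag{1}$$

Throughout, $u\ge2$ is an even integer that controls the accuracy, and $O(\cdot)$ hides only absolute constants. We write $x\approx z$ for $\|x-z\|=O(1/u)$.

## 3 Smoothed Occupation Flows as a Polytope of Horizon-Free Size

In this section Assumptions 1 and 4 are in force, and the reward plays no role. Full proofs are in Appendix A.

Let $(\mathcal Tv)(s)=\max_a\sum_{s'}P(s'\mid s,a)v(s')$. For lazy kernels, iterating $\mathcal T$ is a Krasnoselskii–Mann scheme, whose increments are $O(t^{-1/2})$ in any dimension [2, 7]. That rate would allow only shifts of order $\sqrt H$. We use the following finite-dimensional estimate instead.

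**Lemma 1.** For $v\in[0,1]^S$ and $t\ge1$, we have $\|\mathcal T^{t+1}v-\mathcal T^tv\|_\infty\le\Gamma/t$.

By duality, an agent with enough time in hand can correct an error in timing.

**Lemma 2.** Let $(s_h,a_h)$ be a controlled process with $s_0\sim\nu$, let $\theta$ be an integrable stopping time, and let $t\ge0$ and $b\ge1$ be integers. There is a flow $z$ from $\nu$ such that
$$\|z_{t+h}-\mathrm{Law}(s_{\theta+h},a_{\theta+h})\|_1\le\frac{4\Gamma\,\mathbb E|\theta-t|}{b}\qquad\text{for all }h\ge b .$$

**Lemma 3.** If $z\in\mathcal K$ and $|j|\le H/(u^2\Gamma)$, then $\operatorname{dist}(\sigma^jz,\mathcal K)\le10/u$.

Next we replace time by a slow private counter. A *$\tau$-counter* $(k_h)$ starts at $0$. After each transition it increases by one with probability $1/\tau$, independently of the past and of that transition.

**Definition 2.** Let $\mathcal Y(\nu,\tau,m)$ be the set of $y=(y_0,\dots,y_{m-1})\in\Delta^m$ satisfying
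$$By_k=\tfrac1\tau\,\nu_k+\bigl(1-\tfrac1\tau\bigr)Py_k,\qquad\text{where }\nu_0=\nu\text{ and }\nu_{k+1}=Py_k .\tag{2}$$
The *phase policy* of $y$ keeps a $\tau$-counter. When the counter equals $k<m$ and the state is $s$, it plays $a$ with probability $y_k(s,a)/By_k(s)$. It plays a fixed action if $k\ge m$ or $By_k(s)=0$.

Set $m=u^{10}\Gamma^6$. If $H<2m$, no compression is needed, and we take $\mathcal C=\mathcal K$ and $w=1$. Otherwise, put
$$\tau=\lceil H/m\rceil,\quad p=u^6\Gamma^3,\quad w=p\tau,\quad t_0=m\tau/u,\quad m_0=u^2\Gamma^2,\quad\tau_0=t_0/m_0 .$$
Then $H\le m\tau\le2H$, $\tau\ge2$, $\tau_0\ge2D$, and $\tau$ divides $t_0/2$. Moreover,
$$w\le t_0\le\frac{2H}u,\qquad\frac{\tau\sqrt m}{w}=\frac{\Gamma}{\sqrt{m_0}}=\frac{m_0\Gamma w}{t_0}=\frac1u .\tag{3}$$
For a multiple $t$ of $\tau$, define $E^ty\in\Delta^H$ by
$$(E^ty)_h=\frac1p\sum_{i=0}^{p-1}y_{(\lfloor(h-t)/\tau\rfloor-i)_+}.$$
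Finally, let
$$\mathcal C=\bigl\{E^{t_0}y:\ y'\in\mathcal Y(\mu_0,\tau_0,m_0),\ \ y\in\mathcal Y(Py'_{m_0-1},\tau,m)\bigr\}.$$

In both cases, $\mathcal C$ is the linear image of a polytope with $O(md)$ variables and constraints. Its elements are constant on each of at most $2m$ fixed intervals, and $w-1\le2H/(u^4\Gamma^3)$.

**Theorem 1.**

(i) For every $z\in\mathcal K$ there is $c\in\mathcal C$ with $c\approx W_wz$.

(ii) Given $c\in\mathcal C$, one can compute a policy whose flow $\rho$ satisfies $\rho\approx c$. The time needed is polynomial in $m$, $d$, $\log H$ and the bit length of the data.

*Outline of the proof.* A $\tau$-counter measures time with error about $\tau\sqrt m$, which averaging over a window of length $w$ removes. This gives (i).

For (ii), the population has to perform this averaging itself. Each agent draws a delay below $w$ and spends it in the initial stage, which is described by $y'$. That stage has only $m_0$ phases, so by Lemma 1 its state distribution hardly changes during the delay. All agents then begin the main stage from nearly the same distribution, at staggered times. ∎

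## 4 Mean-Field Regularized Leader over Smoothed Occupation Measures

Let $\ell=\lceil H/(u^3\Gamma)\rceil$ and $J=u(\ell-1)+1$. Define
$$(Qx)_h=x_{\ell\lfloor h/\ell\rfloor},\qquad\mathcal X=QW_J\,\mathcal C .$$
An element of $\mathcal X$ is constant on each of at most $u^3\Gamma$ intervals. Computing $F$ at such an element takes at most $u^3\Gamma$ reward evaluations.

**Regularized leader step.** Let
$$R(x)=\frac1H\sum_{h,s,a}\bigl(x_h(s,a)+\tfrac1d\bigr)\log\bigl(x_h(s,a)+\tfrac1d\bigr),\qquad T=\lceil u^2\log d\rceil .$$
For $k=1,\dots,T$, compute a point $x^k\in\mathcal X$ within distance $1/u$ of
$$\operatorname*{arg\,min}_{x\in\mathcal X}\ \sum_{i<k}\langle F(x^i),x\rangle+uR(x).\tag{4}$$

**Recovery of the policy.** Let $x^\sharp=W_J^*\bigl(\frac1T\sum_kx^k\bigr)$. Find $c\in\mathcal C$ minimizing $\|c-Qx^\sharp\|$, and return the policy that Theorem 1(ii) assigns to $c$.

The iteration compares the population only with smoothed deviations. The second, adjoint smoothing $W_J^*$ extends this comparison to all deviations. We use the following standard regret bound.

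**Theorem 2** ([24, Theorem 2.11]). Let $f_1,\dots,f_T$ be convex and $1$-Lipschitz on a compact convex set $\mathcal X$. Let $G$ be $\alpha$-strongly convex for the same norm, and let $\hat x^k$ minimize $G+\sum_{i<k}f_i$ over $\mathcal X$. Then, for every $x\in\mathcal X$,
$$\sum_k\bigl(f_k(\hat x^k)-f_k(x)\bigr)\le\max_{\mathcal X}G-\min_{\mathcal X}G+T/\alpha .$$

**Theorem 3.** Suppose that Assumptions 1–4 hold, and let $\varepsilon\in(0,1)$. For a suitable $u=O(\varepsilon^{-2})$, the algorithm returns an $\varepsilon$-MFE. For every $H$ it makes
$$O\!\left(\frac{D\,|S|\,\log(|S||A|)}{\kappa\,\varepsilon^{10}}\right)$$
reward evaluations. Its running time is polynomial in $|S|$, $|A|$, $D/\kappa$, $1/\varepsilon$, $\log H$ and the bit length of the data.

*Proof.*

**Step 1: approximate feasibility.** We have $J-1\le H/(u^2\Gamma)$ and $J\ge\ell\ge H/(u^3\Gamma)$. Hence $(\ell-1)/J\le1/u$ and $(w-1)/J\le2/u$. Consecutive terms of $W_Jx$ differ by at most $2/J$, so every $x\in\Delta^H$ satisfies
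$$QW_Jx\approx W_Jx\approx W_wW_Jx,\qquad\text{and likewise with }W_J^*\text{ in place of }W_J .\tag{5}$$
Call $x$ *almost feasible* if $\operatorname{dist}(x,\mathcal K)=O(1/u)$. Suppose $x$ is almost feasible. By Lemma 3, so is $\sigma^jx$ for $|j|<J$. Since $\mathcal K$ is convex, so are $W_Jx$ and $W_J^*x$.

Points of $\mathcal C$ are almost feasible by Theorem 1(ii). By (5), the same is true of every $x^k$, and hence of $x^\sharp$.

**Step 2: smoothed deviations.** Up to a constant, $R(x)$ is twice the time average of the negative entropy of $(x_h+1/d)/2$. It therefore varies by at most $2\log d$. By the inequalities of Pinsker and Jensen, it is $\frac12$-strongly convex for $\|\cdot\|$.

The functions $\langle F(x^k),\cdot\rangle$ are $1$-Lipschitz. Theorem 2 with $G=uR$, together with the tolerance in (4), gives
$$\frac1T\sum_k\Phi(x^k,x)\le\frac5u\qquad\text{for all }x\in\mathcal X .$$
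Given $z\in\mathcal K$, Theorem 1(i) provides $c'\in\mathcal C$ with $c'\approx W_wz$. By (5), the point $QW_Jc'\in\mathcal X$ satisfies $QW_Jc'\approx W_Jz$. So (1) yields
$$\frac1T\sum_k\Phi(x^k,W_Jz)\le O(1/u)\qquad\text{for all }z\in\mathcal K .\tag{6}$$

**Step 3: arbitrary deviations.** Let $z\in\mathcal K$ and $0\le j<J$. Both $\sigma^jz$ and $x^k$ are almost feasible. Apply Assumption 2 to nearest points of $\mathcal K$ and use (1):
$$\Phi(z,\sigma^{-j}x^k)=\Phi(\sigma^jz,x^k)\ge-\Phi(x^k,\sigma^jz)-O(1/u).$$
The function $\Phi$ is affine in its second argument. Averaging over $j$ and $k$ and applying (6), we obtain
$$\Phi(z,x^\sharp)\ge-O(1/u)\qquad\text{for all }z\in\mathcal K .\tag{7}$$

**Step 4: the returned policy.** Choose $z^\sharp\in\mathcal K$ with $z^\sharp\approx x^\sharp$. By (5),
$$W_wz^\sharp\approx W_wx^\sharp\approx x^\sharp\approx Qx^\sharp .$$
By Theorem 1(i), the minimum in the recovery step is $O(1/u)$. By Theorem 1(ii), the returned flow $\rho\in\mathcal K$ satisfies $\rho\approx x^\sharp$. Hence (1) and (7) give
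$$\Phi(z,\rho)\ge-\delta\qquad\text{for all }z\in\mathcal K,$$
where $\delta=C/u$ and $C$ is an absolute constant. Take $u$ to be the least even integer with $4\sqrt\delta\le\varepsilon$.

Fix $z\in\mathcal K$ and $t\in(0,1]$, and apply the last inequality to $z^t=\rho+t(z-\rho)$. This gives $\langle F(z^t),\rho-z\rangle\le\delta/t$. By Assumption 3,
$$\Phi(\rho,z)\le\delta/t+4t .$$
Choosing $t=\sqrt\delta/2$ yields $\mathrm{Expl}(\rho)\le4\sqrt\delta\le\varepsilon$.

**Step 5: cost.** There are at most $Tu^3\Gamma=O(\Gamma u^5\log d)$ reward evaluations.

Step sequences are stored by their values on intervals. In this representation, the entries of the matrices of $QW_J$ and $QW_J^*$ are lengths of intersections of cyclic intervals, divided by $J$. Linear optimization over $\mathcal X$ and the recovery step are thus linear programs of polynomial size.

The objective in (4) is $ud$-smooth and $(u/2)$-strongly convex, on a set of diameter at most $2$. After $N$ steps, the Frank–Wolfe method has objective error $O(ud/N)$ [16, Theorem 1]. So $O(u^2d)$ linear programs give the required accuracy. That method tolerates gradients with inverse-polynomial error, and rounding the rewards to within $1/u$ changes (6) by at most $2/u$. Polynomially many bits therefore suffice. ∎

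**Remark 2.** The returned flow is within $O(\varepsilon^2)$ of a sequence that is constant on each of $O(\Gamma\varepsilon^{-6})$ intervals. A bounded number of regimes thus takes the place of the single stationary regime of ergodic games.

**Remark 3.** Assumption 4 may be replaced by the condition that every state $s$ has an action $a$ with $P(s\mid s,a)=1$, as in deterministic grid worlds. Theorems 1 and 3 then hold with $\Gamma=n$.

Indeed, $\mathcal T^tv$ is then nondecreasing in $t$. The norms of its increments are nonincreasing and sum to at most $n$, which proves Lemma 1. The only other use of Assumption 4 is the delay at the end of Appendix A, and the agent can now spend that delay standing still.

We next suppose that $P$ is unknown. An *episode* is one trajectory of length $H$ of a single agent, started from the known distribution $\mu_0$ and run under a policy chosen by the learner.

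**Theorem 4.** Suppose that Assumptions 1–3 hold and that $P(s\mid s,a)\ge\kappa$ for all $s,a$, with $\kappa$ known. For $\beta\in(0,\frac12)$, one can find an $\varepsilon$-MFE with probability at least $1-2\beta$ using
$$\mathrm{poly}(|S|,|A|,1/\kappa,1/\varepsilon)\cdot\log^2(H/\beta)$$
episodes. The number of reward evaluations obeys the bound of Theorem 3 with $D=1$.

The proof is in Appendix B. We end with lower bounds. They hold for randomized algorithms that know $P$, have unlimited computing time, and must achieve expected exploitability at most $\varepsilon$ within a fixed budget of evaluations.

**Proposition 1.** Consider games with two actions that satisfy Assumptions 1–3.

(a) Let $\varepsilon<1/6400$, let $n$ be large and let $H\ge n^2$. Games with at most $n$ states and $P(s\mid s,a)\ge\frac14$ require $\Omega(n/\log n)$ evaluations.

(b) For small $\varepsilon$, games with two states, $P(s\mid s,a)\ge\frac12$ and $H=O(1/\varepsilon)$ require $\Omega(1/\varepsilon)$ evaluations.

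(c) Let $\varepsilon<\frac14$. Without Assumption 4, games with at most $n$ states require more than $H/2$ evaluations for some $H=2^{\Omega(\sqrt{n/\log n})}$.

The examples are given in Appendix C. By (a) and Theorem 3, for a fixed small accuracy the optimal number of evaluations in that class lies between $\Omega(n/\log n)$ and $O(n\log n)$, for every $H\ge n^2$. By (b), no algorithm is polylogarithmic in both $H$ and $1/\varepsilon$.

## 5 Conclusion

For time-homogeneous, aperiodic, weakly monotone MFGs, the number of reward evaluations needed to find an approximate equilibrium is bounded uniformly in the horizon. The running time depends on the horizon only polylogarithmically, and for lazy kernels so does the number of episodes.

Two questions remain. The optimal exponent of $1/\varepsilon$ in the number of evaluations lies between $1$ and $10$, and we do not expect $10$ to be sharp. Also, our argument relies on the convexity of $\mathcal K$, so it does not cover kernels that depend on the population.

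## Appendix A. Detailed Proofs for Section 3

### Proof of Lemma 1

Write $v_t=\mathcal T^tv\in[0,1]^S$. Let $(f_t,g_t)$ be either $(v_t,v_{t+1})$ for all $t$, or $(v_{t+1},v_t)$ for all $t$. Put $e_t=f_t-g_t$ and $M_t=\max_se_t(s)$. It suffices to prove $M_t\le\Gamma/t$ in both cases.

For $c\in[0,1]$, define
$$\psi_{t,s}(c)=f_t(s)-(1-c)g_t(s)=e_t(s)+c\,g_t(s),\qquad\varphi_t(c)=\max_s\psi_{t,s}(c).$$
Then $M_t\le\varphi_t(c)\le M_t+c$. If $a$ attains the maximum in $(\mathcal Tf_t)(s)$, then
$$\psi_{t+1,s}(c)\le\sum_{s'}P(s'\mid s,a)\,\psi_{t,s'}(c)\qquad\text{for all }c\in[0,1].\tag{8}$$
Hence $\varphi_t$ and $M_t=\varphi_t(0)$ are nonincreasing in $t$.

**Claim.** If $0<\zeta\le1$ and $M_{t+D}\ge3\zeta$, then
$$\int_0^\zeta(\varphi_t-\varphi_{t+D})\,dc\ge\frac{\kappa\zeta^3}{8n}.$$

The function $\varphi_{t+D}$ is a maximum of $n$ affine functions. So $[0,\zeta]$ splits into at most $n$ intervals $I$, on each of which $\varphi_{t+D}=\psi_{t+D,s_I}$ for one state $s_I$.

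Fix $I$ and start the process at $s_I$. At step $i<D$, play an action attaining the maximum in $\mathcal Tf_{t+D-i-1}$. By (8), the state laws $\lambda_i$ satisfy
$$\sum_s\lambda_i(s)\,\psi_{t+D-i,s}\ge\varphi_{t+D}\quad\text{on }I,\qquad0\le i\le D .$$
Choose $i<D$ such that $\omega=\min\{\lambda_i,\lambda_{i+1}\}$ has mass at least $\kappa$. Put $j=t+D-i-1\ge t$ and
$$\chi_s=(\varphi_t-\psi_{j,s})+(\varphi_t-\psi_{j+1,s}).$$
Both brackets are nonnegative. The preceding inequality, at $i$ and at $i+1$, gives
$$\sum_s\omega(s)\chi_s\le2(\varphi_t-\varphi_{t+D})\quad\text{on }I .$$
We now show that $\int_I\chi_s\ge\zeta|I|^2/4$ for every $s$.

- Suppose $\min\{e_j(s),e_{j+1}(s)\}<\zeta$. Then one of $\psi_{j,s}$ and $\psi_{j+1,s}$ is below $2\zeta$ on $I$, while $\varphi_t\ge3\zeta$. So $\chi_s\ge\zeta$ on $I$, which suffices because $|I|\le1$.
- Otherwise, use $\chi_s\ge|\psi_{j+1,s}-\psi_{j,s}|$. The affine function inside the absolute value has slope $g_{j+1}(s)-g_j(s)$, which equals $-e_{j+1}(s)$ or $e_j(s)$. The slope has modulus at least $\zeta$, so the integral is at least $\zeta|I|^2/4$.

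Thus $\int_I(\varphi_t-\varphi_{t+D})\ge\kappa\zeta|I|^2/8$. Since $\sum_I|I|^2\ge\zeta^2/n$, the claim follows.

Now suppose $M_t\le\eta\le1$, and take $\zeta=\eta/6$. If $M_{t+kD}\ge\eta/2$, the claim applies $k$ times, and
$$\frac{k\kappa\zeta^3}{8n}\le\int_0^\zeta(\varphi_t-\varphi_{t+kD})\le\zeta(7\zeta-3\zeta).$$
This forces $k\le192n/(\kappa\eta)$. So $M$ falls below $\eta/2$ within $G/\eta$ steps, where $G=193nD/\kappa$.

Since $M_0\le1$, we get $M_t\le2^{-j}$ whenever $t\ge G(2^j-1)$. Taking the largest such $j$ gives $M_t\le2G/t\le\Gamma/t$. ∎

### Proof of Lemma 2

Let $v\in[0,1]^S$, $v_k=\mathcal T^kv$ and $\theta'=\min\{\theta,t+b\}$. The process $v_{t+b-h}(s_h)$, $h\le t+b$, is a supermartingale. Therefore
$$\nu\cdot v_{t+b}\ge\mathbb E\,v_{t+b-\theta'}(s_{\theta'}).$$
The same argument, started at time $\theta$, gives $\mathbb E\,v(s_{\theta+b})\le\mathbb E\,v_b(s_\theta)$. We also have
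$$v_b(s_\theta)-v_{t+b-\theta'}(s_{\theta'})\le2\Gamma|\theta-t|/b .$$
When $|\theta-t|\le b/2$, this follows from Lemma 1. Otherwise the right side exceeds $1$. Combining the three inequalities,
$$\mathbb E\,v(s_{\theta+b})-\nu\cdot v_{t+b}\le2\Gamma\,\mathbb E|\theta-t|/b .$$
Now $\nu\cdot v_{t+b}$ is the maximum of $\nu'\cdot v$ over the compact convex set of laws $\nu'$ reachable from $\nu$ in $t+b$ steps. By the minimax theorem, one such $\nu'$ satisfies
$$\|\nu'-\mathrm{Law}(s_{\theta+b})\|_1\le4\Gamma\,\mathbb E|\theta-t|/b .$$
The laws of $(s_{\theta+h},a_{\theta+h})$, $h\ge b$, form a flow. To construct $z$, reach $\nu'$ at time $t+b$ and then follow the Markov policy of that flow. ∎

### Proof of Lemma 3

Assume $j\ne0$, so that $H\ge u^2\Gamma$ and $b=\lceil H/u\rceil\le2H/u$. Extend $z$ beyond time $H$ by any policy. Apply Lemma 2 with the constant stopping time $\theta=(-j)_+$ and with $t=j_+$.

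The resulting flow is within $4\Gamma|j|/b\le4/u$ of $\sigma^jz$ at all but at most $b+|j|$ of the $H$ times. The remaining times contribute at most $2(b+|j|)/H\le6/u$. ∎

### Phase flows

For the rest of this appendix assume $H\ge2m$, since otherwise Theorem 1 is immediate.

Consider a controlled process from $\nu$ together with a $\tau$-counter, which the agent may or may not use. Its *phase flow* is
$$y_k(s,a)=\frac1\tau\sum_{h\ge0}\Pr(k_h=k,\ s_h=s,\ a_h=a),\qquad0\le k<m .$$
For a sequence $z$ in $\Delta$, put
$$(V^tz)_h=\frac1w\sum_{j=0}^{w-1}z_{(h-t-j)_+}.$$

**Lemma 4.** The following statements hold for every kernel. Parts (a) and (b) hold for all positive integers $\tau$ and $m$.

(a) The phase flow $y$ lies in $\mathcal Y(\nu,\tau,m)$. When the counter first reaches $m$, the state has law $Py_{m-1}$.

(b) Every $y\in\mathcal Y(\nu,\tau,m)$ is the phase flow of its own phase policy.

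(c) Let $z$ and $y$ be the flow and the phase flow of the same process. If $t\le t_0$ is a nonnegative multiple of $\tau$, then $V^tz\approx E^ty$.

*Proof.* (a) Each phase has mean length $\tau$, so $y_k\in\Delta$. At a time $h\ge1$, the counter equals $k$ either because it stayed at $k$ or because it moved up from $k-1$. Summing over $h$, and adding the term $h=0$ when $k=0$, gives (2). The same sum shows that the state on first reaching $m$ has law $\frac1\tau\cdot\tau Py_{m-1}$.

(b) Once $\nu_k$ and the decision rule of phase $k$ are fixed, (2) is a fixed-point equation for $By_k$ with contraction factor $1-1/\tau$. It has a unique solution, and the statement follows by induction on $k$.

(c) Let $\tilde y_h=y_{\lfloor h/\tau\rfloor}$ for $h<m\tau$. The formulas for $E^ty$ and $V^t\tilde y$ agree at the last time of each block of length $\tau$. Hence $\|E^ty-V^t\tilde y\|\le2\tau/w\le2/u$.

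It remains to compare $V^tz$ with $V^t\tilde y$. The times $h<t+w$ contribute $O(1/u)$ by (3). So it suffices to show that
$$\Sigma:=\sum_{w\le h<m\tau}\Bigl\|\frac1w\sum_{j<w}(z-\tilde y)_{h-j}\Bigr\|_1=O(H/u).$$
Let $g_h$ be sign vectors attaining these norms, with $g_h=0$ for all other $h$. Put $G_h=\frac1w\sum_{j<w}g_{h+j}$. Then
$$\|G_h\|_\infty\le1,\qquad\|G_h-G_{h'}\|_\infty\le2|h-h'|/w,\qquad G_h=0\ \text{ for }h\ge m\tau .$$
Let $\bar G_k$ be the mean of $G_h$ over $k\tau\le h<(k+1)\tau$. By the definition of $y$,
$$\Sigma=\sum_hG_h\cdot z_h-\tau\sum_{k<m}\bar G_k\cdot y_k=\sum_{h\ge0}\mathbb E\,(G_h-\bar G_{k_h})(s_h,a_h).$$
For $h<m\tau$, the variable $\tau k_h$ has mean $h$ and variance at most $m\tau^2$. The term at time $h$ is therefore at most $\frac2w(\tau\sqrt m+\tau)\le4/u$.

For $h\ge m\tau$, the term is at most $\Pr(k_h<m)$. These probabilities sum to $\mathbb E(\theta-m\tau)_+\le\tau\sqrt m$, where $\theta$ is the time at which the counter reaches $m$.

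Thus $\Sigma\le4m\tau/u+\tau\sqrt m\le10H/u$. ∎

From now on, $\theta$ denotes the time at which a $\tau_0$-counter reaches $m_0$. It is a sum of $m_0$ independent geometric variables, so
$$\mathbb E\theta=t_0,\qquad\operatorname{Var}\theta\le\frac{t_0^2}{m_0},\qquad\frac{4\Gamma\,\mathbb E|\theta-t_0|}{t_0}\le\frac4u .\tag{9}$$

### Proof of Theorem 1(i)

Extend $z$ to an infinite flow. Run its Markov policy together with an independent $\tau_0$-counter, and let $y'\in\mathcal Y(\mu_0,\tau_0,m_0)$ be the phase flow. By Lemma 4(a), $s_\theta$ has law $\nu=Py'_{m_0-1}$.

The process $(s_{\theta+h},a_{\theta+h})_{h\ge0}$ is a controlled process from $\nu$, for a filtration in which $\theta$ is known at time $0$. Apply Lemma 2 to it, with stopping time $(2t_0-\theta)_+$ and $t=b=t_0$. We have
$$|(2t_0-\theta)_+-t_0|\le|\theta-t_0| .$$
Moreover, $\theta+(2t_0-\theta)_+=2t_0$ except with probability at most $1/m_0$. By (9), we obtain a flow $z'$ from $\nu$ with
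$$\|z'_{h-t_0}-z_h\|_1\le\frac4u+\frac2{m_0}\qquad\text{for all }h\ge3t_0 .$$
The times $h<3t_0+w$ contribute $O(1/u)$, so $V^{t_0}z'\approx W_wz$.

Let $y\in\mathcal Y(\nu,\tau,m)$ be the phase flow of the Markov policy of $z'$, run with an independent $\tau$-counter. Then $E^{t_0}y\in\mathcal C$, and $E^{t_0}y\approx W_wz$ by Lemma 4(c). ∎

### Proof of Theorem 1(ii)

Let $c=E^{t_0}y$, with $(y',y)$ as in the definition of $\mathcal C$. Put $\nu=Py'_{m_0-1}$ and $t_1=t_0/2$. Let $\lambda_h$ be the state law at time $h$ under the phase policy of $y'$, started from $\mu_0$. Let $z$ be the flow of the phase policy of $y$, started from $\nu$. By Lemma 4, $V^{t_0}z\approx c$.

**A deterministic starting time for the main stage.** Consider an agent who follows the phase policy of $y'$ until time $\max\{\theta,t_1\}$ and then starts the Markov policy of $z$. By Lemma 4 and (9), the state at the switch has law within $2\Pr(\theta<t_1)\le8/m_0$ of $\nu$.

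From time $t_1$ onward, this is a controlled process from $\lambda_{t_1}$. Its switching time $(\theta-t_1)_+$ is a stopping time, and
$$|(\theta-t_1)_+-t_1|\le|\theta-t_0| .$$
Lemma 2 with $t=t_1$ and $b=t_0$ gives a flow $z'$ from $\lambda_{t_1}$ with
$$\|z'_{t_1+h}-z_h\|_1\le\frac4u+\frac8{m_0}\qquad\text{for all }h\ge t_0 .$$
Hence $V^{t_1}z'\approx V^{t_0}z\approx c$. By Lemma 4(a) and (c), the linear program
$$\min\bigl\{\|E^{t_1}y''-c\|:\ y''\in\mathcal Y(\lambda_{t_1},\tau,m)\bigr\}\tag{10}$$
has value $O(1/u)$. Let $y''$ solve it, and let $z''$ be the flow of its phase policy from $\lambda_{t_1}$. By Lemma 4(b) and (c), $V^{t_1}z''\approx c$.

**The policy.** Draw $j$ uniformly from $\{0,\dots,w-1\}$. Follow the phase policy of $y'$ for $t_1+j$ steps. Then follow the phase policy of $y''$ with a fresh counter.

**The delay.** During the first stage, $(\min\{k_h,m_0\},s_h)$ is a time-homogeneous Markov chain on $n(m_0+1)$ states. Its counter stays fixed for $D$ steps with probability at least $1-D/\tau_0\ge\frac12$. Given that event, the state follows a stationary policy. So this chain satisfies Assumption 4 with constants $(D,\kappa/2)$.

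Lemma 1 therefore applies to the chain, with a constant at most $4m_0\Gamma$. By (3),
$$\|\lambda_{t_1+j}-\lambda_{t_1}\|_1\le\frac{2\cdot4m_0\Gamma\,w}{t_1}=\frac{16}u .$$
It follows that the flow $\rho$ of our policy satisfies $\|\rho_h-(V^{t_1}z'')_h\|_1\le16/u$ for $h\ge t_1+w$. Thus $\rho\approx c$.

**Cost.** We need only compute $\lambda_{t_1}$ and solve (10). Repeated squaring with $O(\log(Hnm_0u))$ bits of precision gives a rational probability vector within $1/u$ of $\lambda_{t_1}$. Starting $z'$ and $z''$ from that vector adds $O(1/u)$ to the estimates above. ∎

## Appendix B. Further Details for Section 4: Proof of Theorem 4

Define $\Gamma$ using the constants $(1,\kappa/2)$. Let $\delta\le\kappa/4$ be an inverse polynomial in $n$, $u$ and $1/\kappa$, to be fixed in Lemma 5.

**The estimate.** Choose $\Lambda$ and $N_*=\lceil4ud\Lambda H\rceil$ such that
$$\Lambda\ge2\delta^{-2}L,\qquad\text{where }L=\log(2ndN_*/\beta).$$
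This is possible with $\Lambda=\mathrm{poly}(d,u,1/\kappa)\cdot\log(H/\beta)$.

Store the observed transitions from each pair $(s,a)$, up to a maximum of $N_*$. Let $N(s,a)$ be the number stored, and put
$$q(s,a)=\min\{1,\Lambda/N(s,a)\},$$
with $q=1$ when $N=0$. Let $\hat P(\cdot\mid s,a)$ be the empirical law if $q(s,a)<1$, and the point mass at $s$ otherwise.

Apply Bernstein's inequality [3] and a union bound over all entries and all sample sizes $N\le N_*$. With probability at least $1-\beta$, every empirical entry is within $\sqrt{2PL/N}+L/N$ of the true entry $P$. On this event, throughout the procedure,
$$|\hat P(s'\mid s,a)-P(s'\mid s,a)|\le\delta\bigl(P(s'\mid s,a)+q(s,a)\bigr)\qquad\text{whenever }q(s,a)<1 .\tag{11}$$
In particular, $\hat P(s\mid s,a)\ge\kappa/2$ for all $s,a$.

Add an absorbing state $\dagger$. The *killed kernels* $P^\dagger$ and $\hat P^\dagger$ move from $(s,a)$ to $\dagger$ with probability $q(s,a)$. Otherwise they follow $P$ and $\hat P$, respectively.

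If $H<2m$, call every Markov policy *simple*. If $H\ge2m$, call a policy *simple* if it is a mixture of policies that run at most two phase policies in succession and switch at a deterministic time. Each phase policy must have at most $m$ phases, of mean length at least $2$. The policies returned by Theorem 1(ii) are simple.

**Lemma 5.** Suppose that (11) holds and $\delta$ is a sufficiently small inverse polynomial. For every simple policy and every $h<H$, the laws of $(s_h,a_h)$ under $P^\dagger$ and $\hat P^\dagger$ are within $O(1/u)$ in $\ell_1$.

*Proof.* One step adds at most $(n+1)\delta$ to the distance between the two laws. This settles the case $H<2m$.

Let $H\ge2m$. By the triangle inequality, it suffices to treat one phase policy, run for $t$ steps from an arbitrary state. The capped counter and the state form a Markov chain on $n'\le(n+1)(m+1)$ states.

Under either killed kernel, this chain satisfies Assumption 4 with constants $(2,\kappa/8)$. To see this, start it at $(k,s)$. If $s=\dagger$, or if the one-step killing probability is at most $\frac12$, the chain stays put with probability at least $\kappa/8$. Otherwise it is at $(k,\dagger)$ at both times $1$ and $2$ with probability at least $\frac18$.

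Let $\Gamma'$ be the corresponding constant in Lemma 1, and put $M=(u\Gamma')^2$. If $t\le M$, the one-step bound gives a distance of at most $M(n+1)\delta$.

If $t>M$, replace $t$ by an independent sum $\vartheta$ of $M$ geometric variables of mean $t/M$. By Lemma 1, this changes each of the two laws by at most $4\Gamma'\,\mathbb E|\vartheta-t|/t\le4/u$. The law at time $\vartheta$ is the absorption law of a chain with $n'M$ transient states. We compare the two absorption laws through an intermediate kernel.

For each pair with $q<1$, clip the entries of $\hat P$ to $[(1-\delta)P,(1+\delta)P]$ and normalize. Call the result $\tilde P$. Its entries are within a factor $e^{\pm3\delta}$ of those of $P$. By (11),
$$\|\tilde P(\cdot\mid s,a)-\hat P(\cdot\mid s,a)\|_1\le2n\delta\,q(s,a).$$

To compare $P$ with $\tilde P$, we use the forest formula [10, Chapter 6, Lemma 3.3]. It expresses every absorption probability as a ratio of two sums of products, in which each product has one transition probability for each transient state. Passing from $P$ to $\tilde P$ therefore changes the absorption probabilities by a factor within $e^{\pm6\delta n'M}$.

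To compare $\tilde P$ with $\hat P$, couple the two killed chains. They ever separate with probability at most
$$n\delta\sum_h\mathbb E\bigl[q(s_h,a_h);\,s_h\ne\dagger\bigr]\le n\delta,$$
because the sum is the probability of being killed.

It suffices to take $\delta=\kappa/\bigl(4u(n+1)(m+1)M\bigr)$, with $M$ computed for $n'=(n+1)(m+1)$. ∎

**Exploration.** Define the *loss* of a policy under a killed kernel as $\frac1H\sum_{h<H}\Pr(s_h=\dagger)$.

For the kernel $\hat P^\dagger$, maximize the time-averaged mass of $\dagger$ in $E^0y$ over $y\in\mathcal Y(\mu_0,\tau,m)$. Let $\xi$ be the value of this linear program, and let $\pi$ be the phase policy of a maximizer. If $H<2m$, instead maximize the loss by dynamic programming.

The time averages of a flow $z$ and of $V^0z$ differ by $O(w/H)$. Hence, by Lemmas 4 and 5, there is an absolute constant $C$ with two properties.

- Under $\hat P^\dagger$, every policy has loss at most $\xi+C/u$.
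- Under $P^\dagger$, the policy $\pi$ has loss at least $\xi-C/u$.

Stop if $\xi\le(C+1)/u$. Otherwise run $\pi$ for one episode, update the estimate, and repeat.

Suppose that (11) holds and the procedure has not stopped. Then $\pi$ is killed by time $H-1$ under $P^\dagger$ with probability at least $1/u$. So the real trajectory satisfies
$$\mathbb E\min\Bigl\{1,\sum_{h<H-1}q(s_h,a_h)\Bigr\}\ge\frac1u .$$
With probability at least $1/(2u)$, the sum is therefore at least $1/(2u)$. Call such an episode *successful*.

In a successful episode, some pair yields at least $1/(2ud\,q(s,a))$ transitions. That pair has $N(s,a)<N_*$, since otherwise this number would exceed $H$. Also $1/q\ge(N+1)/(2\Lambda)$. So either the count of this pair reaches $N_*$, or $N+1$ is multiplied by at least $1+1/(4ud\Lambda)$.

There can thus be only $O(ud^2\Lambda\log N_*)$ successful episodes. By comparison with a binomial variable, with probability at least $1-2\beta$ the bound (11) always holds and the procedure stops within
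$$O\bigl(u^2d^2\Lambda\log N_*+u\log(1/\beta)\bigr)$$
episodes.

**The equilibrium.** At termination, every simple policy has loss $O(1/u)$ under both killed kernels. By Lemma 5, its flows under $P$ and $\hat P$ are then $O(1/u)$ apart in $\|\cdot\|$.

Build $\mathcal C$ from $\hat P$. The policies in Theorem 1(ii) are simple, so part (ii) holds for their true flows.

For part (i), let $z\in\mathcal K$. If $H\ge2m$, let $z^\circ$ be the true flow of the phase policy of the phase flow of $z$. Lemma 4 gives $V^0z\approx V^0z^\circ$, and hence $W_wz\approx W_wz^\circ$. If $H<2m$, let $z^\circ=z$. In both cases $z^\circ$ comes from a simple policy, so it is within $O(1/u)$ of a flow of $\hat P$. Part (i) for $\hat P$ therefore implies part (i) for $P$.

The algorithm of Section 4 uses the kernel only through $\mathcal C$ and the recovery procedure. Its analysis uses only the two parts of Theorem 1, together with Lemma 3 and Assumptions 1–3 for the true game. It therefore returns an $\varepsilon$-MFE of the true game. ∎

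## Appendix C. Proof of Proposition 1

In all three examples the population acts as a clock, and the best action depends on the time it shows.

**Lemma 6.** Let $\lambda_h$ be the laws of an uncontrolled Markov chain. Let $I_1,\dots,I_N$ be disjoint subsets of $\{0,\dots,H-1\}$, each of size at least $\alpha H/N$. Suppose that $\|\lambda_h-\lambda_{h'}\|_1\ge\delta$ whenever $h$ and $h'$ lie in different sets, where $0<\delta\le2$. For every algorithm that makes at most $N/2$ evaluations, some two-action game with this kernel satisfies Assumptions 1–3 and forces expected exploitability at least $\alpha\delta/4$.

*Proof.* Let $A=\{-1,1\}$, with no effect on the transitions. For independent uniform signs $\xi_1,\dots,\xi_N$, put
$$r(s,a,\mu)=a\sum_{k=1}^N\xi_k\Bigl(\frac\delta2-\min_{h\in I_k}\|\mu-\lambda_h\|_1\Bigr)_+ .$$
Each term is $1$-Lipschitz, and at most one term is nonzero at any $\mu$. So Assumption 3 holds. The state flow does not depend on the policy, so $F$ is constant on $\mathcal K$ and Assumption 2 holds.

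Each evaluation reveals at most one sign. When the algorithm stops, at least $N/2$ signs are therefore still uniform given everything it has seen. For each such $k$ and each $h\in I_k$, the output earns $0$ in expectation at time $h$, while the best action earns $\delta/2$. At all other times the best action does at least as well as the output.

The expected exploitability is thus at least $\frac N2\cdot\frac\alpha N\cdot\frac\delta2$. Some fixed choice of signs does at least as badly. ∎

**Proof of (a).** Let $L$ be a multiple of $1200$, and put $k=\lceil16\log L\rceil$. Choose $L$ as large as possible subject to $kL\le n$, so that $L=\Omega(n/\log n)$. Put $N=L/1200$ and $M=\lfloor H/(2NL)\rfloor\ge1$.

The chain consists of $k$ directed cycles of length $L$. Each cycle starts with mass $1/k$ at position $0$. On cycle $i$, the chain advances with probability $p_i/M$ and otherwise stays, where $p_i\in[\frac14,\frac34]$. For $0\le j<N$, let
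$$I_j=\{h:\ 2jLM\le h<2jLM+LM/100\}.$$
We may take $\alpha=1/400$.

At a time $h\in I_j$, the number of moves on cycle $i$ has mean within $L/100$ of $2jLp_i$. Its variance is at most $\frac32NL=L^2/800$. By Chebyshev's inequality, with probability at least $\frac78$ the position is within $0.11L$ of $2jLp_i$ modulo $L$.

Suppose that $2(j-j')p_i$ is at distance at least $\frac14$ from the integers. Then the arcs for $j$ and $j'$ are disjoint. So the conditional laws on cycle $i$, at times in $I_j$ and in $I_{j'}$, are at $\ell_1$ distance at least $1$.

Draw the $p_i$ independently and uniformly from $[\frac14,\frac34]$. For $j\ne j'$, the variable $2(j-j')p_i$ is uniform modulo $1$, so this separation has probability $\frac12$. By Hoeffding's inequality [3], it holds on at least $k/4$ cycles except with probability at most $e^{-k/8}\le L^{-2}$.

There are fewer than $L^2$ pairs $(j,j')$, so some choice of the $p_i$ works for all of them. Lemma 6 applies with $\delta=\frac14$, and $\alpha\delta/4=1/6400$.

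**Proof of (b).** Let $H=N\ge2$. The chain starts in state $0$ and moves to the absorbing state $1$ with probability $1/N$ at each step. Then $\lambda_h(0)=(1-1/N)^h$, so the laws at distinct times below $N$ are at least $2/(eN)$ apart.

Apply Lemma 6 with singletons. An algorithm that makes at most $N/2$ evaluations has expected exploitability at least $1/(2eN)$. Take $N$ to be the largest integer with $1/(2eN)>\varepsilon$.

**Proof of (c).** Take $2k$ deterministic cycles whose lengths are the first $2k$ primes. Start each with mass $1/(2k)$ at one point. This uses $O(k^2\log k)$ states. Let $H=2^k$.

The difference of two distinct times below $H$ has fewer than $k$ distinct prime factors. So the positions at those times differ on more than half of the cycles. Lemma 6 applies with singletons, $N=H$ and $\alpha=\delta=1$. ∎
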